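# An Asymptotic 3.26-Approximation for Packet-Based Coflows

Claude

*Autonomous unpublished manuscript*

## Abstract

A coflow is a set of flows that completes when its last flow does. Jahanjou, Kantor and Rajaraman studied the total weighted completion time of coflows in general networks. They obtained an unspecified constant approximation ratio for packet-based coflows and asked for better constants.

For unit packets on unit-capacity edges, with release times and with or without given paths, we give a randomized algorithm of expected cost at most $3.26\cdot\mathrm{OPT}$ plus a constant times the total weight. A second setting of its parameters gives $(2+\epsilon)\mathrm{OPT}$ plus $O_\epsilon(1)$ times the weighted sum of the coflows' dilations in an optimal schedule. The factor 2 is best possible unless $\mathbf P=\mathbf{NP}$. For circuit-based coflows without given paths we prove the analogous bound, with an additional factor $O(\log m)$ on the additive term only, where $m$ is the number of edges. For fixed $\epsilon$, the algorithms run in expected polynomial time on a real RAM.

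## 1 Introduction

A stage of a distributed computation often cannot start until many data transfers have all finished. The *coflow* abstraction [3] groups such transfers and charges the group for the completion time of its slowest member. Jahanjou, Kantor and Rajaraman [8] gave the first approximation algorithms for coflows on arbitrary networks, in two models:

- **Circuit-based coflows**, where a flow holds bandwidth on its whole path at once.
- **Packet-based coflows**, where a flow is a packet that moves one edge at a time.

The worst-case ratios for circuits are now understood. The packet model remains far from settled: its algorithms inherit the large constants of packet routing and lose further factors by batching. This paper narrows that gap, up to an additive constant per unit of weight.

### 1.1 Models and Notation

The network is a directed graph with $m\ge2$ edges. There are $n$ flows, partitioned into coflows $F_k$ with weights $\omega_k\geq 0$. Each flow $f$ has a source, a different destination, and a release time $r_f$. It must use a single simple path, which is either given or chosen by the algorithm.

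In a schedule $S$, let $C_k(S)$ be the time at which the last flow of $F_k$ completes. The cost of $S$ is $\sum_k\omega_kC_k(S)$. We write $\mathrm{OPT}$ for the minimum cost and $W=\sum_k\omega_k$.

**Circuits.** Flow $f$ has size $\sigma_f>0$ and edge $e$ has capacity $c(e)>0$. Flows receive time-varying rates on their paths, subject to the capacities. The *dilation* of a flow is its size divided by the least capacity on its path.

**Packets.** Release times are integers, and step $t$ is the interval $(t-1,t]$. In each step, a released packet crosses one edge or waits, and each edge carries at most one packet. The *dilation* of a packet is the number of edges on its path.

In both models, dilation is the time the flow would need in an empty network. Let $D_k(S)$ be the largest dilation in $F_k$ under $S$, and put $\mathrm{Dil}(S)=\sum_k\omega_kD_k(S)$. Always $D_k(S)\le C_k(S)$.

### 1.2 Our Results and Techniques

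Fix $\epsilon>0$, and let $K_\epsilon$ denote a constant depending only on $\epsilon$. Our algorithms are randomized and always return feasible schedules. They run in expected polynomial time on a real RAM that can sample from explicit one-dimensional log-concave densities.

**Theorem 1.** *For packet-based coflows, with or without given paths, one can compute a schedule of expected cost at most*
$$\Big(\frac1{1-\ln2}+\epsilon\Big)\mathrm{OPT}+K_\epsilon W .$$
*Here $1/(1-\ln 2)<3.26$.*

**Theorem 2.** *For packet-based coflows, with or without given paths, one can compute a schedule of expected cost at most $(2+\epsilon)\,\mathrm{cost}(S)+K_\epsilon\mathrm{Dil}(S)$ for every feasible schedule $S$.*

**Theorem 3.** *For circuit-based coflows without given paths, one can compute a schedule of expected cost at most $(2+\epsilon)\,\mathrm{cost}(S)+K_\epsilon\log m\cdot\mathrm{Dil}(S)$ for every feasible schedule $S$.*

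| Model | Paths | Ratio in [8] | Cost in this paper |
|---|---|---|---|
| Packets | given or not | $O(1)$ | $3.26\,\mathrm{OPT}+O(W)$ |
| Packets | given or not | $O(1)$ | $(2+\epsilon)\mathrm{OPT}+O_\epsilon(\mathrm{Dil})$ |
| Circuits | not given | $O(\log m/\log\log m)$ | $(2+\epsilon)\mathrm{OPT}+O_\epsilon(\log m\cdot\mathrm{Dil})$ |

*Table 1: Summary. Dil refers to an optimal schedule.*

Theorem 1 is our main result. Its additive term does not depend on the network, the path lengths or the number of packets. Since $W\le\mathrm{OPT}$, it implies the packet results of [8]. It gives ratio 3.26 whenever the optimal weighted average completion time exceeds an absolute constant. That constant is very large, and we claim no better ratio for instances below it.

The factor 2 in Theorems 2 and 3 cannot be lowered, even with the additive terms present (Observation 10). Theorem 3 does not change the worst-case ratio for circuits, which is tight. It shows that the logarithm need only be paid on the dilation.

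The main tool converts a fractional packet schedule with load $\kappa$ per edge and round into an integral schedule that is asymptotically only $1+\kappa$ times slower (Lemma 8). We give each edge a random length and let packets move at constant speed with respect to these lengths. Between moves, each length is resampled conditionally on the rest of the state. A crowded edge then tends to become long, which slows its packets just enough to respect its capacity. The process keeps an exact product distribution, so failures are rare and local. The Lovász Local Lemma and a small amount of redundancy remove them.

### 1.3 Previous Work

**Coflows.** Much of the literature concerns a single non-blocking switch. There, Rohwedder and Schnaars [14] give a 3.415-approximation and an asymptotic $(2+\epsilon)$-approximation; see [1] for later progress. Coflow scheduling contains concurrent open shop, which is NP-hard to approximate within any constant below 2 [16].

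**Circuit-based coflows.** Chowdhury et al. [2] reach the factor $2+\epsilon$ when paths are given or flows may be split. They stretch an LP schedule by a random factor, as do Im et al. [7], following Queyranne and Sviridenko [13]. We use this technique too. When single paths must be chosen, the problem inherits the $\Omega(\log m/\log\log m)$ hardness of directed congestion minimization [4].

**Packet-based coflows.** Leighton, Maggs and Rao [10] used frames and the local lemma to schedule given paths of congestion $C$ and dilation $D$ in $O(C+D)$ steps. Srinivasan and Teo [17] added path selection. The algorithms of [8] rest on these results, and we know of no later improvement for packet-based coflows in general networks. The best published constant we know is $6.73(C+D)$, due to Harris and Srinivasan [6]. It gives ratio 13.46 for a single coflow with given paths and no release times. Rothvoß [15] showed that $(1+o(1))(C+D)$ steps do not always suffice.

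Our process is inspired by product-form networks of processor-sharing queues [9]. In them, a queue holding $j$ customers has a stationary weight containing the factor $j!$. Writing this factor as a moment of an exponential variable is a classical device [11]. Emulating a preemptive queueing network in discrete steps is an idea of El Gamal et al. [5].

Section 2 treats circuits and introduces the LP framework. Section 3 treats packets, and Section 4 concludes.

## 2 Circuit-based coflows

We first state two known tools.

**Theorem 4** (Harris and Srinivasan [6, §1, Eq. (4)]). *Let $A$ be a matrix with entries in $[0,1]$ and column sums at most $\Delta\ge2$. Suppose its columns are partitioned into groups, and $x$ gives a probability distribution on each group. If $Ax\le R$ in every row, where $R\ge\log_2\Delta$, then one can select one column per group, in expected polynomial time, so that every row sum is at most $R+O(\sqrt{R\log\Delta})$.*

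**Theorem 5** (Moser and Tardos [12]). *Consider $N$ events determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $d\geq1$ others, where $\mathrm e\,p(d+1)\le1$. Then repeatedly resampling the variables of a violated event avoids all the events after at most $N$ resamplings in expectation.*

We now prove Theorem 3. Let $\epsilon\le1/2$, and write $p_{fe}=\sigma_f/c(e)$. Choose $R=\Theta(\epsilon^{-2}\log m)$ so that the bound in Theorem 4, with $\Delta=m$, is at most $(1+\epsilon)R$.

**The linear program.** Let $\tau_0=\min_{f,e}p_{fe}$, $\tau_i=(1+\epsilon)^i\tau_0$ and $I_i=[\tau_i,\tau_{i+1})$. A path $P$ and an index $i$ are *admissible* for $f$ if $\tau_i\ge r_f$ and $p_{fe}\le|I_i|/R$ for all $e\in P$. With nonnegative variables $z_{ki}$, and $x_{fPi}$ for admissible pairs, minimize $\sum_{k,i}\omega_k\tau_{i+1}z_{ki}$ subject to
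$$
\begin{aligned}
\sum_i z_{ki}&=1&&\forall k,\\
\sum_{j\le i}\sum_Px_{fPj}&\ge\sum_{j\le i}z_{kj}&&\forall k,\ f\in F_k,\ i,\\
\sum_f\sum_{P\ni e}p_{fe}x_{fPi}&\le(1+\epsilon)|I_i|&&\forall e,i.
\end{aligned}
$$
Any schedule can be sped up so that, from the last release until it finishes, some edge is always saturated. Hence polynomially many intervals suffice below, and the LP can be solved in edge-flow form.

**Lemma 6.** *For every schedule $S$, the LP value is at most $(1+\epsilon)^2\big(\mathrm{cost}(S)+R\epsilon^{-3}\mathrm{Dil}(S)\big)$.*

*Proof.* Keep the paths of $S$. Let $a_f$ be $R/\epsilon$ times the dilation of $f$. Assign data of $f$ sent at a time $t\ge a_f$ to the first interval with $\tau_i\ge t$. Assign data sent before $a_f$ to the first interval with $\tau_i\ge a_f/\epsilon^2$. Both assignments are admissible.

Data of the first kind assigned to $I_i$ was sent during $(\tau_{i-1},\tau_i]$. Data of the second kind was sent before time $\epsilon^2\tau_i=\epsilon|I_i|$. So the capacity constraints hold. Every interval used by $F_k$ satisfies $\tau_{i+1}\le(1+\epsilon)^2\max\{C_k(S),R\epsilon^{-3}D_k(S)\}$. ∎

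**Rounding.** Draw $\alpha\in(0,1]$ with density $2\alpha$. Let $i_k(\alpha)$ be the first index $i$ with $\sum_{j\le i}z_{kj}\ge\alpha$. For $f\in F_k$, keep the pairs with index at most $i_k(\alpha)$ and normalize their values to a distribution. This multiplies loads by at most $1/\alpha$.

Apply Theorem 4 with rows $(e,i)$ and entries $\alpha Rp_{fe}/((1+\epsilon)|I_i|)$. Each flow receives one pair, and the load of $(e,i)$ is at most $\gamma|I_i|$, where $\gamma=(1+\epsilon)^2/\alpha$. Run each flow at constant rate throughout its stretched interval $\gamma I_i$. This is feasible, and the expected completion time of $F_k$ is at most
$$\int_0^12\alpha\,\frac{(1+\epsilon)^2}{\alpha}\,\tau_{i_k(\alpha)+1}\,d\alpha=2(1+\epsilon)^2\sum_i\tau_{i+1}z_{ki}.$$
Lemma 6 and a rescaling of $\epsilon$ prove Theorem 3. ∎

## 3 Packet-based coflows

### 3.1 Two Lemmas

The first lemma schedules almost all packets in a short frame. The second schedules all packets over a long horizon.

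Let $b$ be a large integer and $T=b^{12}$. A *track* is a sequence of $T$ *cells*, each blank or labelled by an edge, with no edge repeated. The positions $1,\dots,T$ are divided into *blocks* of length $b$. A family of tracks is *$\kappa$-smooth* if, for every edge and block, at most $\kappa b$ tracks have that edge in that block. In particular, each edge lies on at most $\kappa T$ tracks.

To *serve* a set of tracks is to assign a step to each of their labelled cells, so that steps increase along each track and cells with the same label get different steps.

**Lemma 7.** *There is an absolute integer constant $c\ge1$ with the following property. Fix $\bar\kappa\ge1$ and $\eta>0$, and let $b$ be sufficiently large. Given a $\kappa$-smooth family with $1\le\kappa\le\bar\kappa$, a randomized polynomial-time procedure declares some tracks* lost *and serves the others within $(1+\kappa+\eta)T$ steps. It uses one independent random seed for each track and each edge, and satisfies:*

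*(a) For every set $A$ of tracks, the number $Y_A$ of lost tracks in $A$ obeys $\mathbb E\exp(Y_A/b^c)\le\exp(|A|\mathrm e^{-b})$.*

*(b) Whether a track is lost is determined by a fixed set of at most $\exp(b^c)$ seeds. Each seed lies in at most $\exp(b^c)$ of these sets.*

*Proof.* Put
$$\mu=1+\frac1b,\qquad \lambda=1+\kappa+\frac{8\kappa}b,\qquad Q=b^{30},\qquad h=\frac1{\lambda Q},\qquad\varphi(y)=\frac{\mathrm e^{-|y|/b^8}}{2b^8}.$$
Constants in $\Omega(\cdot)$ may depend on $\bar\kappa$.

*The state.* Each edge has a length $\xi_e\ge1/b$, and each track $p$ has a position $x_p\in\mathbb R$. Identify cell $i$ with $[i-1,i)$. Let $\Xi_p$ be the continuous function with $\Xi_p(0)=0$ whose slope is $\xi_e$ on a cell labelled $e$ and $\mu$ everywhere else. There is also a clock $s$, and we define
$$y_p=\Xi_p(x_p)-s .$$
Given the lengths, $x_p$ and $y_p$ determine each other. We maintain the following invariant.

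> (∗) All the variables $\xi_e$ and $y_p$ are independent. Each $\xi_e-1/b$ is exponential with mean 1, and each $y_p$ has density $\varphi$.

*The process.* Start at $s=-b^{11}$ with a sample from (∗). Run $\lceil\lambda(\mu T+3b^{11})\rceil\le(1+\kappa+\eta)T$ steps, each consisting of $Q$ *ticks*. A tick has two parts.

1. *Refresh.* For each edge in turn, resample $\xi_e$ from its conditional distribution given all positions $x_p$ and all other lengths.
2. *Advance.* Increase $s$ continuously by $h$, keeping all $\xi_e$ and $y_p$ fixed.

Both parts preserve (∗). A refresh moves no track. An advance moves every track forward, at speed $1/\xi_e$ relative to $s$ while it is in a cell labelled $e$.

To fix the order of refreshes, colour the edges with $b^{O(1)}$ colours so that edges on a common track get different colours. Refresh one colour after another. A refresh of $e$ reads only the positions of the tracks through $e$ and the lengths on those tracks. Thus refreshes of one colour do not affect each other.

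*The effect of a refresh.* Let $n_e$ be the number of tracks currently in a cell labelled $e$. For a track $p$ through $e$, let $u_{pe}\in[0,1]$ be the fraction of that cell to the left of $x_p$. By (∗), the joint density of lengths and positions is proportional to
$$\prod_e\mathrm e^{-\xi_e}\prod_p\varphi(\Xi_p(x_p)-s)\,\Xi_p'(x_p).$$
Hence the conditional density $\psi$ of $\xi_e$ has logarithmic derivative $n_e/\xi_e-\rho_e$, where
$$\rho_e=1+b^{-8}\sum_{p\ni e}u_{pe}\operatorname{sgn}(y_p).$$
Let $\bar\rho_e$ be the conditional expectation of $\rho_e$ given all positions and all other lengths. Since $\int_{1/b}^\infty\psi'=-\psi(1/b)\le0$, the refreshed length satisfies
$$\mathbb E[\,n_e/\xi_e\mid\text{the past}\,]\le\bar\rho_e.\tag{1}$$

*Bounding $\bar\rho_e$.* Consider any fixed moment. Call $p$ *regular* if $|\Xi_p(x)-\mu x|\le b^7$ for all $x\in[0,T]$. At integer $x$, this difference is a sum of at most $b^{12}$ independent centred exponentials. Bernstein's inequality and a union bound show that $p$ is regular except with probability $\mathrm e^{-\Omega(b^2)}$.

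Condition on the lengths, and suppose that all tracks through $e$ are regular. Since $\varphi'(y)=-b^{-8}\operatorname{sgn}(y)\varphi(y)$, integration by parts gives
$$\mathbb E\big[b^{-8}u_{pe}\operatorname{sgn}(y_p)\mid\xi\big]=\int_{\text{cell of }e\text{ in }p}\varphi(\Xi_p(x)-s)\,dx .$$
For $x$ in this cell and $x'$ in the same block, $|\Xi_p(x)-\mu x'|\le2b^7$. The integral is therefore at most $\mathrm e^{2/b}$ times the average of $\varphi(\mu x'-s)$ over the block. By smoothness, these expectations sum to at most
$$\kappa\,\mathrm e^{2/b}\int_{\mathbb R}\varphi(\mu x'-s)\,dx'\le\kappa+3\kappa/b .$$
Given the lengths, the terms $u_{pe}\operatorname{sgn}(y_p)$ are independent and lie in $[-1,1]$. There are at most $\kappa b^{12}$ of them. By Hoeffding's inequality, their sum exceeds its mean by $b^7$ with probability $\mathrm e^{-\Omega(b^2)}$.

Thus $\rho_e\le1+\kappa+4\kappa/b$ except with probability $\mathrm e^{-\Omega(b^2)}$. Since always $\rho_e\le2\kappa T$, we get $\mathbb E(\rho_e-1-\kappa-4\kappa/b)_+=\mathrm e^{-\Omega(b^2)}$. Jensen's and Markov's inequalities now give
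$$\Pr[\bar\rho_e>1+\kappa+5\kappa/b]=\mathrm e^{-\Omega(b^2)}.\tag{2}$$

*Faults.* There are three kinds.

- **F1**, at a track: $x_p>0$ at the start, or $x_p<T$ at the end.
- **F2**, at an edge and a tick: $\bar\rho_e>1+\kappa+5\kappa/b$ when $e$ is refreshed.
- **F3**, at an edge and a step: the sum of the $Q$ refreshed values $n_e/\xi_e$ exceeds the sum of their conditional expectations by more than $Q/b$.

A track is lost if it or one of its edges ever has a fault.

Let $\delta=\mathrm e^{-b}/2$. The final clock value is at least $\mu T+2b^{11}$. So F1 requires that, at the relevant moment, $|y_p|>b^{11}$ or $p$ is irregular. Together with (2), this shows that each fault F1 or F2 has probability at most $\delta$.

For F3, note that $0\le n_e/\xi_e\le\kappa b^{13}$. Apply the Azuma–Hoeffding inequality to the $jQ$ refreshes of $j$ distinct edges in one step. All $j$ edges have fault F3 in that step with probability at most $\exp(-2jb^2/\kappa^2)\le\delta^j$.

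*Serving the other tracks.* Define the *work* on $e$ as the total distance that all tracks move within cells labelled $e$. In one tick, the tracks already in such cells contribute at most $hn_e/\xi_e$. A track that enters its cell during the tick contributes at most $hb$, and each track enters only once. If $e$ has no fault, then by (1) its work in every step is at most
$$hQ\Big(1+\kappa+\frac{5\kappa}b+\frac1b\Big)+\kappa Thb\le\frac{1+\kappa+7\kappa/b}{\lambda}<1.\tag{3}$$

A track that is not lost traverses all its cells. If it traverses a labelled cell during the time interval $[a,a']$, measured in steps, give that cell the window of steps $\{\lceil a\rceil+1,\dots,\lceil a'\rceil\}$. Along a track, these windows are disjoint and increasing.

Fix an edge and integers $0\le u\le v$. Its cells with $\lceil a\rceil\ge u$ and $\lceil a'\rceil\le v$ are traversed within $(u-1,v]$. By (3) there are fewer than $v-u+1$ of them, hence at most $v-u$. Taking $u=v$ shows that no window is empty, and the general case is Hall's condition for the windows. A bipartite matching for each edge therefore serves all tracks that are not lost.

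*Proof of (a).* Call two tracks adjacent if they share an edge. This graph has degree at most $\kappa T^2$. Partition $A$ into $b^{O(1)}$ classes in which tracks have pairwise distance at least 4. For each class, group the possible faults of its tracks and their edges as follows:

- F1 by start or end;
- F2 by cell position, tick and edge colour;
- F3 by cell position and step.

There are $G=b^{O(1)}$ groups, each containing at most $|A|$ faults.

In a group of the first or second kind, the faults depend on disjoint sets of the variables in (∗) at a common moment, so they are independent. In a group of the third kind, the edges are distinct. In all cases, any $j$ faults of a group occur together with probability at most $\delta^j$.

Let $Y_g$ count the faults that occur in group $g$. Expanding $\mathrm e^{Y_g}=\prod(1+(\mathrm e-1)\mathbf 1_{\text{fault}})$ gives $\mathbb E\,\mathrm e^{Y_g}\le(1+2\delta)^{|A|}$. Since $Y_A\le\sum_gY_g$, convexity yields
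$$\mathbb E\,\mathrm e^{Y_A/G}\le\frac1G\sum_g\mathbb E\,\mathrm e^{Y_g}\le\exp(|A|\mathrm e^{-b}).$$

*Proof of (b).* The seed of a track supplies its initial $y_p$. The seed of an edge supplies its initial length and the randomness for its refreshes. The process has $b^{O(1)}$ stages, each an advance or the refresh of one colour. In a stage, information travels a bounded distance in the incidence graph of tracks and edges. That graph has degree at most $\kappa T$, and (b) follows for a suitable $c$. ∎

An *itinerary* for a packet is a permitted path $e_1,\dots,e_\ell$ together with integer *rounds* $1\le t_1<\dots<t_\ell$. It *uses* the pairs $(e_j,t_j)$ and *ends* in round $t_\ell$.

**Lemma 8.** *For all $\bar\kappa\ge1$ and $\eta>0$ there is $H_*$ such that the following holds for $H\ge H_*$ and $1\le\kappa\le\bar\kappa$. Suppose every packet has an explicit distribution on itineraries that end by round $H$, and every pair $(e,t)$ is used at most $\kappa$ times in expectation. Then, in expected time polynomial in the input and $H$, one can select an itinerary from each support and schedule the packets on the selected paths, so that every hop planned for round $t$ takes place within the time interval*
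$$[(1+\kappa)t,\ (1+\kappa)t+\eta H].$$

*Proof.* Assume $\eta<1$. It suffices to prove the statement with $O(\bar\kappa\eta H)$ in place of $\eta H$. Put
$$b=\lceil\ln^2H\rceil,\quad T=b^{12},\quad\nu=b^{2c+1},\quad J=\lceil\sqrt H\rceil,\quad L=\lceil\eta H/T\rceil,\quad P=\lceil1/\eta\rceil .$$
For large $H$ we have $\nu^2P\le J$, $2J\le\eta L$ and $LT\le2\eta H$.

*Selecting itineraries.* Apply Theorem 4 with one row for each edge and each block of $b$ rounds, taking $R=\kappa b$ and $\Delta=H$. The selected itineraries use each edge at most $(\kappa+\eta)b$ times per block.

Cut the rounds into *parts* $0,\dots,P-1$ of $LT$ rounds each. Within a part, each itinerary is a sequence of $L$ tracks, with blank cells for unused rounds.

*The schedule.* A *frame* consists of $\Lambda=\lfloor(1+\kappa+3\eta)T\rfloor$ steps. The schedule has one idle frame followed by *phases* $0,\dots,P$, each of $L+2J$ frames. Every packet is initially *normal* and may later become *protected*. In phase $a$, tracks are placed as follows.

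- A normal packet puts track $i$ of part $a$ in frame $i$, for $i=1,\dots,L$. (In phase $P$ it has nothing to do.)
- A protected packet has an offset $o\in\{0,\dots,J-1\}$. It puts a copy of track $i$ of part $a-1$ in each of the frames $i+o,\dots,i+o+\nu-1$.

We run Lemma 7 in each frame, treating copies as separate tracks. We will ensure the following in every phase.

> (∗∗) For each edge $e$, the packets whose paths contain $e$ lose fewer than $\nu$ tracks in total.

A normal packet that loses no track executes its part. Otherwise it stays still for the entire phase and is protected in all later phases.

A protected packet always executes its part. It starts with copy number 0. For each successive track, it takes the first surviving copy whose number is at least the one last used. Every increase of the copy number is charged to a different lost copy. By (∗∗), applied to any edge of its path, it never runs out of copies. The frames it uses are strictly increasing. Steps assigned to unused tracks stay idle.

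*Choosing offsets.* By (∗∗) for the earlier phases, at most $\nu P$ protected packets use any edge. With uniform offsets, the expected number of their copies having a given edge in a given block of a given frame is at most $\nu^2P/J\le1$. Theorem 4, with $R=\eta b/2$ and $\Delta=H^2$, gives offsets for which this number is always at most $\eta b$. Every frame is then $(\kappa+2\eta)$-smooth, so Lemma 7 needs at most $\Lambda$ steps.

*Ensuring (∗∗).* Use independent seeds in different frames. For large $H$, at most $H^2$ packets use $e$, and they own at most $H^4\le\mathrm e^b$ tracks in the phase. Multiply the bounds of Lemma 7(a) over the frames and apply Markov's inequality. Then (∗∗) fails at $e$ with probability at most
$$\exp(1-\nu/b^c)=\exp(1-b^{c+1}).$$
Each path has at most $H$ edges. By Lemma 7(b), this event therefore shares seeds with at most $H^5\exp(2b^c)$ others. Theorem 5 applies and finds seeds satisfying (∗∗).

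*Timing.* Let round $t$ lie in the $i$-th track of its itinerary. At least $i$ frames precede the frame in which its hop is executed. So the hop starts no earlier than $i\Lambda\ge(1+\kappa)t$.

If $t$ lies in part $a$, then $aLT\le t$, and the hop is executed by the end of phase $a+1$. That phase ends at time
$$\Lambda\big(1+(a+2)(L+2J)\big)\le(1+\kappa+3\eta)(1+\eta)(t+3LT)=(1+\kappa)t+O(\bar\kappa\eta H).\qquad∎$$

### 3.2 Paths Are Given or Not Given

We prove Theorems 1 and 2 together. Assume that $1/\epsilon$ is an integer and $\epsilon\le1/10$.

**Reformulation.** Call a coflow *late* if its largest release time $r$ is at least $nm/\epsilon^2$. We schedule the other coflows first and then insert one extra step after every $1/\epsilon$ steps. This costs a factor $1+\epsilon$.

Give the packets of late coflows any permitted paths. In each extra step, move one of these packets that is released and unfinished, if there is one. They make at most $nm$ moves in total. A late coflow therefore finishes by $r+(nm+1)(1+1/\epsilon)\le(1+4\epsilon)r$.

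We may thus assume that release times are polynomially bounded. We may also assume that the schedule $S$ we compare with finishes within $nm$ steps of the last release, since later idle steps can be deleted.

**The linear program.** For $\kappa\ge1$, consider the itineraries of $f$ whose first round satisfies $\kappa t_1\ge r_f$. The program $\mathrm{LP}(\kappa)$ has nonnegative variables $x_{fI}$ for these itineraries, and $z_{kt}$. It minimizes $\sum_{k,t}\omega_k\,t\,z_{kt}$ subject to
$$
\begin{aligned}
\sum_tz_{kt}&=1&&\forall k,\\
\sum_{I\text{ ends by }t}x_{fI}&\ge\sum_{t'\le t}z_{kt'}&&\forall k,\ f\in F_k,\ t,\\
\sum_f\sum_{I\text{ uses }(e,t)}x_{fI}&\le\kappa&&\forall e,t.
\end{aligned}
$$
We take a polynomial horizon large enough for the solutions in the next lemma. The LP is solved as a flow problem in the time-expanded graph, with each packet confined to its path if one is given. Flow decomposition yields polynomially many itineraries, after cycles in the network are replaced by waiting.

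**Lemma 9.** *We have $\mathrm{LP}(1)\le\mathrm{OPT}$. Moreover, for every schedule $S$,*
$$\mathrm{LP}(1/\epsilon+4)\le\epsilon(1+\epsilon)\,\mathrm{cost}(S)+K_\epsilon\mathrm{Dil}(S).$$

*Proof.* A schedule is itself a solution of $\mathrm{LP}(1)$.

For the second claim, consider a packet whose $\ell$ hops occur in steps $t_1<\dots<t_\ell$ of $S$. Draw $U\in[0,1]$ and $V\in[1,1+\epsilon]$ uniformly and independently. Put
$$\theta=\ell\epsilon^{-3}\mathrm e^{U/\epsilon},\qquad a_j=\max\{t_j,\theta\},$$
and plan hop $j$ for round $\lceil\epsilon Va_j\rceil+j$. These rounds increase and satisfy the release condition. Let $x$ be the resulting distributions. All itineraries of $F_k$ end by round $\epsilon(1+\epsilon)C_k(S)+K_\epsilon D_k(S)$, which gives the claimed objective value.

It remains to bound the load of a pair $(e,t)$. Let $\gamma=1+\epsilon+2\epsilon^2$ and $A=t/(\epsilon\gamma)$. Since $j+1\le2\epsilon^3a_j$, hop $j$ can be planned for round $t$ only if $a_j\in[A,\gamma A]$. In particular, we may assume $\gamma A\ge\epsilon^{-3}$. Given such a value $a_j$, the hop is planned for round $t$ with probability at most $1/(\epsilon^2A)$.

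At most $(\gamma-1)A+1$ hops on $e$ have $t_j\in[A,\gamma A]$. Any other hop with $a_j\in[A,\gamma A]$ has $t_j\le\gamma A$ and $\theta\in[A,\gamma A]$. At most $\gamma A$ hops on $e$ meet the first condition, and each meets the second with probability at most $\epsilon\ln\gamma$. The load is therefore at most
$$\frac{(\gamma-1)A+1+\epsilon\gamma A\ln\gamma}{\epsilon^2A}\le\frac{1+2\epsilon+\gamma\epsilon^2+\gamma\ln\gamma}{\epsilon}\le\frac1\epsilon+4.\qquad∎$$

**Rounding.** Let $\kappa$ be $1$ or $1/\epsilon+4$, and take an optimal solution of $\mathrm{LP}(\kappa)$. Define $g(\kappa)$ by
$$\frac1{g(\kappa)}=\int_0^1\frac{\alpha}{\alpha+\kappa}\,d\alpha .$$
Then $g(1)=1/(1-\ln2)$ and $g(\kappa)\le2(1+\kappa)$. The range $[0,\epsilon]$ contributes at most $\epsilon^2/(2\kappa)\le2\epsilon^2/g(\kappa)$ to the integral.

Draw $\alpha\in[\epsilon,1]$ with density proportional to $\alpha/(\alpha+\kappa)$, and put $\lambda=1+\kappa/\alpha$. Let $\tau_k$ be the first round $t$ with $\sum_{t'\le t}z_{kt'}\ge\alpha$. Since $\int_0^1\tau_k\,d\alpha=\sum_tt\,z_{kt}$, we have
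$$\mathbb E\sum_k\omega_k\lambda\tau_k\le\frac{g(\kappa)}{1-2\epsilon^2}\,\mathrm{LP}(\kappa).\tag{4}$$
For $f\in F_k$, keep the itineraries that end by $\tau_k$ and normalize their values to a distribution. Every pair $(e,t)$ now has load at most $\kappa/\alpha$.

Next we separate the time scales by randomly shifted geometric thresholds, a standard device. Let $M=\mathrm e^{1/\epsilon}$ and $\eta=\epsilon/M$. Take $H_*$ from Lemma 8 with $\bar\kappa=\kappa/\epsilon$. Draw $U\in[0,1]$ uniformly, and put $H_j=H_*M^{j+U}$ for $j\ge0$ and $H_{-1}=0$. Class $j$ consists of the coflows with $H_{j-1}<\tau_k\le H_j$.

Apply Lemma 8 to each nonempty class $j$, with horizon $H_j$ and load $\kappa/\alpha$. Run the resulting schedules one after another. Release times are respected, because no first hop starts before $\lambda t_1\ge\kappa t_1\ge r_f$.

Class $j$ takes at most $2\lambda H_j$ steps, so all earlier classes together take at most $4\lambda H_{j-1}$. A coflow $F_k$ in class $j$ thus completes by
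$$4\lambda H_{j-1}+\lambda\tau_k+\eta H_j .$$
The last term is at most $\epsilon\tau_k$ if $j\ge1$, and at most $H_*$ if $j=0$. For fixed $\alpha$, the threshold $H_{j-1}$ just below $\tau_k$ has expectation at most $\tau_k\int_0^1M^{-u}\,du\le\epsilon\tau_k$. So the expected completion time of $F_k$, given $\alpha$, is at most $(1+5\epsilon)\lambda\tau_k+H_*$. By (4), the expected cost is at most
$$(1+O(\epsilon))\,g(\kappa)\,\mathrm{LP}(\kappa)+H_*W .$$

With $\kappa=1$, Lemma 9 gives Theorem 1. With $\kappa=1/\epsilon+4$, we have $\epsilon g(\kappa)\le2+10\epsilon$. Since $W\le\mathrm{Dil}(S)$, Lemma 9 gives Theorem 2. In both cases we finally rescale $\epsilon$. ∎

### 3.3 Hardness

**Observation 10.** *For constants $\zeta>0$ and $K$, it is NP-hard in both models to find a schedule of cost at most $(2-\zeta)\mathrm{OPT}+KW\log m$, even when all dilations equal 1.*

*Proof.* Concurrent open shop is NP-hard to approximate within any constant below 2, already with processing times in $\{0,1\}$ [16]. Discard empty jobs. Turn each machine into an isolated unit-capacity edge, each job into a coflow, and each unit operation into $N$ unit flows.

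Serving the coflows on every edge in the order of their completion times never increases the cost. Hence $\mathrm{OPT}$ is $N$ times the shop optimum, and $\mathrm{OPT}\ge NW$. For $N\ge(2K/\zeta)\log m$, the stated bound would give ratio $2-\zeta/2$. ∎

## 4 Conclusion and Open Problems

The best asymptotic approximation ratio for packet-based coflows lies between 2 and $1/(1-\ln2)$, under standard complexity assumptions. It is 2 when dilations are negligible compared with completion times. Closing the remaining gap is the main open problem. It would also be useful to obtain a small ratio with no additive term, and to achieve our bounds with bounded queues.
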